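# The exact dimension for high-probability linear accessibility in feature superposition

Claude

*Autonomous unpublished manuscript*

## Abstract

A layer of width $d$ can hold $m\gg d$ features when at most $k$ are active. Vompa (2026) proved that $d=O(\varepsilon^{-2}k\log(m/\Delta))$ lets a linear decoder read a fixed input to accuracy $\varepsilon$ with failure probability $\Delta$, provided the noise level $\sigma$ is small. We replace this sufficient condition by the threshold

$$\frac kd+\sigma^2=(1+o(1))\,\frac{\varepsilon^2}{2\left((1-\varepsilon)\sqrt{\ln(m/\Delta)}+\varepsilon\sqrt{\ln(k/\Delta)}\right)^2}.$$

A spherical dictionary with a rescaled matched filter attains it. Our main result is the converse: under mild growth conditions, no dictionary and no linear decoder does better when $\Delta\le k^3/m^2$. This covers $k\ge m^{2/3}$ with any vanishing $\Delta$, and $\Delta=m^{-2}$ with any $k\gg\ln m$. The converse assumes no incoherence, isotropy or independence of the feature directions. For inputs bounded in energy and $\varepsilon<1/2$, the condition $\Delta\le k^3/m^2$ is not needed.

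## 1 Introduction

Random directions in high dimension are almost orthogonal, which allows a network to store many rarely active features in superposition (Elhage et al., 2022). A linear probe for one feature then also picks up interference from the others. The width of the layer determines how small this interference can be made.

Vompa (2026, Theorem 1) analyzes a spherical dictionary with the matched filter. The tolerance $\varepsilon$ is split into $\alpha\varepsilon$ for noise and $(1-\alpha)\varepsilon$ for interference, and the failure probability is split as $\delta_{\rm int}+\delta_{\rm noise}$. The resulting sufficient conditions are

$$d\ge\frac{2k\ln(2m/\delta_{\rm int})}{(1-\alpha)^2\varepsilon^2},\qquad \sigma\le\frac{\sqrt c\,\alpha\varepsilon}{\sqrt{\ln(2m/\delta_{\rm noise})}},\tag{1}$$

with $c$ an absolute constant. A trained network may instead use sparse, clustered or otherwise structured directions, with probes unrelated to them. Condition (1) does not say whether this freedom helps.

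Our contributions are the following.

- We weaken (1) to a single condition on $k/d+\sigma^2$ with a better leading constant.
- We prove a converse for all dictionaries and all linear decoders. When $\Delta\le k^3/m^2$, it matches both the constant and the trade-off between interference and noise.
- We determine the same threshold for energy-bounded inputs without that restriction.

## 2 Theory: compressed sensing framework

### 2.1 Linear encoding and decoding

**Definition 1 (Reliable linear code).** A *code* of dimension $d$ is a random pair $(A,B)$ of $d\times m$ matrices, with any joint law, such that the columns of $A$ satisfy $\|a_j\|_2\le1$. It is *reliable* if

$$\mathbb P\left(\|B^\top(Ax+z)-x\|_\infty\ge\varepsilon\right)\le\Delta$$

for every $k$-sparse $x\in[-1,1]^m$ and every noise vector $z$ that is independent of $(A,B)$ and satisfies $\mathbb Ee^{\langle v,z\rangle}\le e^{\sigma^2\|v\|_2^2/2}$ for all $v$.

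By conditioning, this also covers random coefficients independent of the code and the noise. It is therefore the guarantee of Vompa (2026) with the code left free. We measure noise by its variance proxy, which for independent coordinates agrees with the $\psi_2$ scale in (1) up to an absolute factor.

### 2.2 Nonlinear decoding

Lower bounds for arbitrary decoders are known up to constant factors. They use packing and communication arguments (Do Ba et al., 2010) or Gaussian channel capacity (Price and Woodruff, 2011; Minton and Price, 2014). Their hard inputs are not exactly sparse. They cannot be, since $2k$ generic noiseless measurements determine a $k$-sparse vector. A converse for Definition 1 must use the linearity of the decoder.

### 2.3 The worst-case scenario

If one pair $(A,B)$ must decode all sparse inputs simultaneously, the dimension is quadratic in $k$ up to logarithmic factors (Garg et al., 2026). That lower bound selects the support after seeing the code, so it does not apply to Definition 1.

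### 2.4 The high-probability scenario

Bounds of order $k\log m$ for thresholding with random dictionaries are classical (Fletcher et al., 2009; Thomas et al., 2021). Ivanitskiy et al. (2026) obtain them for nearly tight, incoherent dictionaries. The closest sharp result is due to Li et al. (2026). Their thresholds for Boolean readouts include $2k(\sqrt{\ln m}+\sqrt{\ln k})^2$ for support recovery, but concern a Gaussian dictionary only. For arbitrary codes with unit gain and $m\gg d$, Borobia et al. (2026) give a root-mean-square error floor of order $\sqrt{k/d}$. That floor does not capture the logarithmic factor.

Write

$$V=\frac kd+\sigma^2,\qquad L_k=\ln\frac k\Delta,\qquad L_m=\ln\frac m\Delta,\qquad \Gamma(L)=\frac{\varepsilon^2}{2\left((1-\varepsilon)\sqrt L+\varepsilon\sqrt{L_k}\right)^2}.$$

**Lemma 1 (Sufficient constraint).** *Let $1\le k\le m$ and $\varepsilon,\Delta\in(0,1)$. Suppose that*

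$$\sqrt{2V}\left((1-\varepsilon)\sqrt{\ln(4m/\Delta)}+\varepsilon\sqrt{\ln(4k/\Delta)}\right)\le\varepsilon .$$

*Let $A$ have independent uniform columns on $S^{d-1}$, and put $\lambda=1-\varepsilon+\varepsilon\sqrt{\ln(4k/\Delta)/\ln(4m/\Delta)}$. Then $(A,\lambda A)$ is reliable.*

This direction is elementary. It adds the two variances, which Vompa describes informally as budget borrowing. It also gives active and inactive coordinates separate margins, as in the thresholding work above.

Asymptotic statements refer to sequences of parameters satisfying

$$\Delta\to0,\qquad L_k=o(k),\qquad kL_m^2=o(\varepsilon^2m),\qquad \varepsilon\le\varepsilon_0,\tag{2}$$

where $\varepsilon_0<1$ is fixed. The tolerance $\varepsilon$ may tend to zero, and $\sigma\ge0$ is arbitrary. Up to a logarithm, the third condition says that the dimension in (1) is much smaller than $m$.

**Lemma 2 (Necessary constraint).** *Under (2), every reliable code satisfies*

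$$V\le(1+o(1))\,\Gamma\!\left(\min\{L_m,\tfrac32L_k\}\right).$$

The proof uses only Gaussian noise and inputs with independent entries in $\{0,\pm1\}$. It therefore also applies to deterministic dictionaries evaluated on these random inputs.

Since $L_m\le\frac32L_k$ is equivalent to $\Delta\le k^3/m^2$, the two lemmas give our main theorem.

**Theorem 1 (Exact fixed-support threshold).** *Assume (2) and $\Delta\le k^3/m^2$, and fix $\gamma>0$. For all sufficiently large $m$:*

1. *If $k/d+\sigma^2\le(1-\gamma)\Gamma(L_m)$, the code of Lemma 1 is reliable.*
2. *If $k/d+\sigma^2\ge(1+\gamma)\Gamma(L_m)$, no code is reliable.*

**Corollary 1 (Optimal dimension).** *Assume (2) and $\sigma=0$, and let $d^*$ be the least dimension of a reliable code.*

1. *If $\Delta\le k^3/m^2$, then $d^*=(2+o(1))\,\varepsilon^{-2}k\left((1-\varepsilon)\sqrt{L_m}+\varepsilon\sqrt{L_k}\right)^2$.*
2. *If $k/\Delta\ge m^c$ for a fixed $c>0$, then $d^*=\Theta_c(\varepsilon^{-2}kL_m)$.*
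3. *If $\varepsilon<1/2$ is fixed, then $d^*=\Theta_\varepsilon(kL_m)$.*

The proof of (1) needs sparsity only to ensure $\|x\|_2^2\le k$. For this larger class of inputs, the threshold holds throughout (2).

**Theorem 2 (Energy-bounded inputs).** *Require the guarantee of Definition 1 for all $x\in[-1,1]^m$ with $\|x\|_2^2\le k$. Under (2) with $\varepsilon_0<1/2$, both conclusions of Theorem 1 hold without the condition $\Delta\le k^3/m^2$.*

Appendix A proves Lemma 1, Appendix B proves Lemma 2 and Corollary 1, and Appendix C proves Theorem 2.

## 3 Comparison: evaluating the bounds

The table lists the limiting values of $d/(k\ln m)$ given by the formulas, for $\varepsilon=1/2$ and $\sigma=0$.

| $k$ | $\Delta$ | Sufficient by (1) | Sufficient by Lemma 1 | Necessary by Lemma 2 |
|---|---|---|---|---|
| $m^{2/3}$ | $1/\ln m$ | 8 | 6.60 | 6.60 |
| $m^{1/2}$ | $m^{-1/2}$ | 12 | 9.90 | 9.90 |
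| $\ln^2m$ | $m^{-2}$ | 24 | 19.80 | 19.80 |
| $m^{1/2}$ | $1/\ln m$ | 8 | 5.83 | 4.95 |

The saving is larger with noise. Take Gaussian noise with $\sigma=\alpha\varepsilon/\sqrt{2L_m}$, which asymptotically fills the noise budget $\alpha\varepsilon$. Condition (1) asks for $d\sim2kL_m/((1-\alpha)^2\varepsilon^2)$. Lemma 1 asks for at most $(2+o(1))kL_m/((1-\alpha^2)\varepsilon^2)$. The ratio $(1+\alpha)/(1-\alpha)$ is unbounded as $\alpha\to1$.

## 4 Discussion

### 4.1 Where the threshold comes from

This subsection is informal. Suppose first that the superposed state is Gaussian. Shifting it by $ta_i$ then costs about $t^2/(2V)$ or less in relative entropy for many features $i$. Let $\lambda_i=(B^\top A)_{ii}$.

With $k$ active features and failure probability $\Delta$, the code must survive shifts that cost up to $L_k$. This forces $\lambda_i(1-\sqrt{2VL_k})\ge1-\varepsilon$. For an inactive feature, convexity shows that a fraction of $a_i$ makes no other probe fail. The failures of the $m$ probes are then essentially disjoint, which forces $\lambda_i\sqrt{2VL_m}\le\varepsilon$. Eliminating $\lambda_i$ gives $\Gamma(L_m)$.

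A sparse input cannot be shifted, and an arbitrary dictionary admits no Gaussian approximation. We instead bias the activation probabilities so that the state has mean $ta_i$. This also changes its fluctuations, which could make other probes fail. To exclude that, we add further random features until the law is cheap enough for the code's own guarantee to apply. Averaging out the added features transfers the guarantee back.

### 4.2 Limitations

For exactly sparse inputs with $\Delta>k^3/m^2$, we do not determine the constant in general, as the last row of the table shows. The converse is asymptotic and uses coefficients of both signs.

Some restriction on $L_m/L_k$ is necessary when $\varepsilon>1/2$. Take $\sigma=0$, hash the features at random into $N=\lceil k^2/\Delta\rceil$ classes, give each class one spherical column, and set $B=A/2$. With probability at least $1-\Delta/2$, no two active features collide. Each error is then at most $1/2$ plus half the interference. By (3) below, $d\ge2k\ln(4N/\Delta)/(2\varepsilon-1)^2$ suffices, independently of $m$.

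## 5 Conclusion

In the range of Theorem 1, the single quantity $k/d+\sigma^2$ decides linear accessibility. Random directions with a rescaled matched filter are asymptotically optimal there, so no training or design of the linear maps can save a constant fraction of the width.

## A Sufficient bound for linear decoding

Fix $x$. The error at coordinate $i$ is $(\lambda-1)x_i+\lambda G_i$, where

$$G_i=\sum_{j\ne i}x_j\langle a_i,a_j\rangle+\langle a_i,z\rangle .$$

For a unit vector $v$ we have $\mathbb Ee^{r\langle v,a_j\rangle}\le e^{r^2/(2d)}$ (see Vompa, 2026, Appendix A.2). Conditioning on $a_i$ and using $\|x\|_2^2\le k$ gives $\mathbb Ee^{rG_i}\le e^{r^2V/2}$. Hence

$$\mathbb P(|G_i|\ge r)\le2e^{-r^2/(2V)}.\tag{3}$$

Put $r_0=\sqrt{2V\ln(4k/\Delta)}$ and $r_1=\sqrt{2V\ln(4m/\Delta)}$. With probability at least $1-\Delta$, all active coordinates have $|G_i|<r_0$ and all inactive ones have $|G_i|<r_1$.

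We have $\lambda=1-\varepsilon+\varepsilon r_0/r_1\le1$, and the hypothesis says that $\lambda r_1\le\varepsilon$. Inactive errors are therefore below $\varepsilon$. Active errors are below

$$1-\lambda+\lambda r_0\le\varepsilon(1-r_0/r_1)+\varepsilon r_0/r_1=\varepsilon .$$

This proves Lemma 1. ∎

## B Necessary bound for linear decoding

Put $L=\min\{L_m,\frac32L_k\}$ and $\Gamma=\Gamma(L)$. Suppose Lemma 2 fails. Then for some fixed $\eta\in(0,1)$ there are reliable codes with $V\ge(1+\eta)^6\Gamma$ along a subsequence. Implied constants may depend on $\eta$ and $\varepsilon_0$. All estimates are uniform in the feature indices. Define

$$p=\frac{k}{(1+\eta)^2m},\qquad \kappa=\frac1{(1+\eta)^3\Gamma},\qquad t_0=\sqrt{2\Gamma L_k},\qquad t_1=(1+\eta)\sqrt{2\Gamma L}.$$

Since $L_k\le L\le\frac32L_k$, we have $\kappa=\Theta(L/\varepsilon^2)$, $t_0\le\varepsilon$ and $t_1\le3\varepsilon$. By (2), $Lp\kappa=o(1)$. The definitions also give

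$$\frac{t_0^2\kappa}2=\frac{L_k}{(1+\eta)^3},\qquad \frac{t_1^2\kappa}2=\frac L{1+\eta},\qquad (1-\varepsilon)t_1=(1+\eta)\varepsilon(1-t_0).\tag{4}$$

### B.1 Two standard tools

We use Kahane's contraction principle (Ledoux and Talagrand, 1991, Theorem 4.4). For vectors $y_j$ in a normed space, independent uniform signs $\xi_j$, scalars $|c_j|\le1$ and $r>0$,

$$\mathbb P\Big(\Big\|\sum c_j\xi_jy_j\Big\|\ge r\Big)\le2\,\mathbb P\Big(\Big\|\sum\xi_jy_j\Big\|\ge r\Big).$$

The second tool is the fourth-moment method.

**Lemma 3.** *Let $X$ be a sum of independent variables, each Gaussian, constant, or bounded in absolute value by $\varepsilon$.*

(a) *For $0<\gamma\le1$, each of the events $X\ge\mathbb EX-\gamma\varepsilon$ and $X\le\mathbb EX+\gamma\varepsilon$ has probability at least $\gamma^2/44$.*

(b) *If $\mathbb EX=0$ and $\operatorname{Var}X\ge4\varepsilon^2$, then $\mathbb P(|X|\ge\varepsilon)\ge9/64$.*

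*Proof.* Let $Y=X-\mathbb EX$ and $\tau^2=\mathbb EY^2$. Expanding the fourth power gives $\mathbb EY^4\le3\tau^4+4\varepsilon^2\tau^2$. Part (b) is the Paley–Zygmund inequality for $Y^2$ at level $\tau^2/4$.

For (a), Chebyshev's inequality suffices if $\tau^2\le\gamma^2\varepsilon^2/2$. Otherwise $\mathbb EY^4\le11\tau^4/\gamma^2$. Hölder's inequality then gives

$$\frac{\gamma\tau}{\sqrt{11}}\le\frac{\tau^3}{\sqrt{\mathbb EY^4}}\le\mathbb E|Y|=2\,\mathbb EY_+\le2\tau\sqrt{\mathbb P(Y>0)}.$$

The same argument applies to $-Y$. ∎

### B.2 Reduction to one balanced dictionary

Let $P_\nu$ be the law under which all variables are independent, $g\sim N(0,I_d)$, and each $x_j$ equals $+1$ or $-1$ with probability $\nu/2$ each and is otherwise zero. Put $f_j=B^\top a_j-e_j$. With $z=\sigma g$, the error vector is $\sum_jx_jf_j+\sigma B^\top g$.

Under $P_{(1+\eta)p}$, the support has more than $k$ elements with probability $e^{-\Omega(k)}\le\Delta$. By averaging, we may fix a deterministic pair $(A,B)$ that fails with probability at most $2\Delta$ under this law. If $\sigma=0$, replace it by a positive value so small that the failure probability is at most $3\Delta$. This is possible because success is a strict inequality, and it only increases $V$.

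Call $j$ *good* if $\|f_j\|_\infty<\varepsilon$, and *bad* otherwise. If a bad index is active, at least one of its two signs causes failure. Some bad index is therefore active with probability at most $6\Delta$. It follows that there are only $o(1/p)=o(m)$ bad indices.

We next cap the leverage scores, using a ridge version of the reweighting of Cohen et al. (2015). Set $w_j=0$ for bad $j$. For good $j$, choose $w_j\in(0,1]$ to minimize

$$\ln\det\Sigma-p\kappa\sum_{j\text{ good}}\ln w_j^2,\qquad\text{where}\quad\Sigma=\sigma^2I+p\sum_jw_j^2a_ja_j^\top .$$

A minimizer exists because $\Sigma\succeq\sigma^2I$, so the objective diverges when any weight tends to zero. Put

$$H_{ij}=w_iw_j\,a_i^\top\Sigma^{-1}a_j,\qquad T=\{j:w_j=1\}.$$

The derivative of the objective with respect to $\ln w_j^2$ is $p(H_{jj}-\kappa)$. Thus $H_{jj}\le\kappa$ for all $j$, with equality when $0<w_j<1$.

The nonzero eigenvalues of $pH$ have the form $\mu/(\mu+\sigma^2)$, where $\mu$ is an eigenvalue of $\Sigma-\sigma^2I$. There are $d$ such eigenvalues $\mu$, and their sum is at most $k$. Concavity gives

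$$\operatorname{tr}H\le\frac k{pV}\le\frac{m\kappa}{1+\eta}.\tag{5}$$

Hence $|T|\ge\eta m/(1+\eta)-o(m)=\Omega(m)$. Also $0\preceq pH\preceq I$, so for all $i,j$,

$$|H_{ij}|\le\kappa,\qquad p^2(H^4)_{jj}\le(H^2)_{jj}\le\kappa/p.\tag{6}$$

From now on we work with the weighted error

$$F(x,g)=\sum_jw_jx_jf_j+\sigma B^\top g,\qquad\mathcal E=\{\|F\|_\infty\ge\varepsilon\}.$$

Condition on the support and on $g$ up to sign. Weighting the features and deleting them independently at random are both contractions. Hence

$$P_\nu(\mathcal E)\le6\Delta\qquad\text{for }\nu\in\{p,(1+\eta)p\}.\tag{7}$$

Every entry of $w_jf_j$ is bounded by $\varepsilon$. Lemma 3(b) and (7) therefore imply

$$p\sum_jw_j^2f_j(l)^2\le4\varepsilon^2\qquad\text{for every }l.\tag{8}$$

For $i\in T$, put $v_i=\sigma\Sigma^{-1}a_i$. The definition of $\Sigma$ gives, for $i,i'\in T$,

$$p\sum_jH_{ij}w_ja_j+\sigma v_i=a_i,\qquad p(H^2)_{ii'}+\langle v_i,v_{i'}\rangle=H_{ii'}.\tag{9}$$

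Since $p\kappa=o(1)$, the first identity yields the following estimate in the maximum norm:

$$D_i:=\sum_{j\ne i}pH_{ij}w_jf_j+\sigma B^\top v_i=B^\top a_i-p(w_jH_{ij})_j-pH_{ii}f_i=B^\top a_i+o(1).\tag{10}$$

### B.3 Two tilted input laws

Let $\phi(u)=1+u^2/4$ for $|u|\le2$ and $\phi(u)=|u|$ otherwise. We use two profiles.

| Profile | $\theta$ | $\beta(u)$ | $\rho$ |
|---|---|---|---|
| $Q$ | $1$ | $\phi(u)$ | $1$ |
| $R$ | $3/4$ | $\max\{1+\eta,\ \phi(u)+\lvert u\rvert/4\}$ | $2/3$ |

Given $i\in T$ and $|t|\le3\varepsilon$, put $u_j=tH_{ij}$. The profiles define product laws $Q_{i,t}$ and $R_{i,t}$ by

$$x_i=0,\qquad\mathbb P(x_j=\pm1)=\tfrac p2\big(\beta(u_j)\pm\theta u_j\big)\quad(j\ne i),\qquad g\sim N(\theta tv_i,I).$$

These are valid probabilities because $\beta(u)\ge|u|$ and $p\beta(u_j)=O(p\kappa)=o(1)$. Under either law, $\mathbb EF=\theta tD_i$. By (9),

$$p\sum_ju_j^2+t^2\|v_i\|_2^2\le t^2\kappa=O(L).\tag{11}$$

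The reference law of a profile is $P_\nu$ with $\nu=p\beta(0)$, to which (7) applies. Let $\ell_i$ be the density of the tilted law of $((x_j)_{j\ne i},g)$ with respect to the reference law. Its factor for coordinate $j$ is

$$\ell_{ij}(x_j)=1+\frac{p\theta u_j}{\nu}x_j+\frac{p\delta_j}{\nu(1-\nu)}(x_j^2-\nu),\qquad\delta_j=\beta(u_j)-\beta(0).\tag{12}$$

For both profiles, $0\le\delta_j=O(\min\{|u_j|,u_j^2\})$. For $R$, this uses the fact that $\beta$ is constant near zero.

**Lemma 4 (Cost of a tilt).** *Under the tilted law, $\ln\ell_i\le\rho t^2\kappa/2+o(L)$ with probability $1-o(1)$.*

*Proof.* Let $h(y)=y\ln y-y+1$. We first show that for $u\ge0$,

$$h(\phi(u)+u)+h(\phi(u)-u)\le u^2,\qquad h(\phi(u)+u)+h(\phi(u)-u/2)\le\tfrac23u^2.\tag{13}$$

Suppose $u=2v\le2$. The first sum is $h((1+v)^2)+h((1-v)^2)$. It vanishes to second order at zero and has second derivative $8+4\ln(1-v^2)\le8$. It is therefore at most $4v^2$.

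The second sum is $h((1+v)^2)+h(1-v(1-v))$. Its first term has second derivative at most $4+4v$, and $h''\le4/3$ on $[3/4,1]$. The sum is therefore at most

$$2v^2+\tfrac23v^3+\tfrac23v^2(1-v)^2\le\tfrac83v^2.$$

Now suppose $u\ge2$. The second inequality in (13) is equivalent to

$$\psi(u):=\tfrac23u-\tfrac52\ln u+\tfrac52-\tfrac32\ln2-\tfrac2u\ge0.$$

Here $\psi'(u)=(4u^2-15u+12)/(6u^2)$, so the minimum on $[2,\infty)$ is $\psi((15+\sqrt{33})/8)>0.03$. In particular $h(2u)\le\frac23u^2$. The first sum is then $h(2u)+1\le(\frac23+\frac14)u^2$. This proves (13).

Put $c(b,y)=\sum_\pm b\,h((y\pm\theta u)/b)$. We claim that $c(\beta(0),\beta(u))\le\rho u^2$. For $Q$ this is the first inequality in (13). For $R$, put $y=\phi(u)+|u|/4$, so that the second inequality says $c(1,y)\le\frac23u^2$. The function $b\mapsto c(b,\max\{b,y\})$ is nonincreasing: its derivative is $2(1-y/b)$ for $b<y$ and $\ln(1-\theta^2u^2/b^2)$ for $b>y$. Taking $b=1+\eta$ proves the claim.

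The relative entropy of coordinate $j$ is $\mathbb E_\nu h(\ell_{ij})$. By the claim, the states $\pm1$ contribute at most $p\rho u_j^2/2$. The state $0$ contributes $O(p^2u_j^2)$, since $h(y)\le(y-1)^2$. The Gaussian factor has relative entropy $\theta^2t^2\|v_i\|_2^2/2$, and $\theta^2\le\rho$. By (11), the tilted mean of $\ln\ell_i$ is at most $\rho t^2\kappa/2+o(L)$.

Finally, $y\ln^2y\le(y-1)^2$, so the tilted variance of $\ln\ell_i$ is at most

$$\sum_{j\ne i}\operatorname{Var}_\nu(\ell_{ij})+t^2\|v_i\|_2^2=O(L),$$

by (11) and (12). Since $L\to\infty$, Chebyshev's inequality finishes the proof. ∎

### B.4 A reliable code survives cheap tilts

The next lemma is a truncated second-moment argument of the kind used in sparse detection.

**Lemma 5.** *Fix a profile and $|t|\le3\varepsilon$ with $\rho t^2\kappa/2\le L_k/(1+\eta)$. For all but $o(m)$ indices $i\in T$, with tilted probability $1-o(1)$,*

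$$\|F+cf_i\|_\infty<\varepsilon\qquad\text{for all }c\in[-1,1].$$

*Proof.* By convexity it suffices to treat $c=s\in\{\pm1\}$. Put

$$K=e^{L_k/(1+\eta/2)},\qquad Z_i=\frac2\nu\,\mathbf 1\{x_i=s\}\,\ell_i\,\mathbf 1\{\ell_i\le K\},\qquad Z=\frac1{|T|}\sum_{i\in T}Z_i.$$

By Lemma 4 and (7), the tilted probability of $\|F+sf_i\|_\infty\ge\varepsilon$, averaged over $i\in T$, is at most

$$o(1)+\mathbb E_\nu[Z\mathbf 1_{\mathcal E}]\le o(1)+\sqrt{6\Delta\,\mathbb E_\nu Z^2}.\tag{14}$$

We have $\mathbb E_\nu Z_i^2\le2K/\nu$, so the diagonal terms contribute $O(K/k)$ to $\mathbb E_\nu Z^2$.

For $i\ne i'$, write $u_j'=tH_{i'j}$ and

$$U=tH_{ii'},\qquad J=\sum_{j\ne i,i'}\operatorname{Cov}_\nu(\ell_{ij},\ell_{i'j})+\theta^2t^2\langle v_i,v_{i'}\rangle .$$

Condition on $x_i=x_{i'}=s$, which cancels the two factors $2/\nu$. By (12), $\ell_{ii'}(s)=\ell_{i'i}(s)=O(1+|U|)$. Using one truncation, or dropping both, gives

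$$\mathbb E_\nu Z_iZ_{i'}=O\left(\min\{K(1+|U|),\ (1+|U|)^2e^J\}\right).$$

Apply the second bound when $|U|\le1$ and $J\le1$, and the first otherwise. This gives

$$\mathbb E_\nu Z_iZ_{i'}=O\left(1+K(U^2+J^2)\right).$$

The variables $x_j$ and $x_j^2-\nu$ are uncorrelated. By (12),

$$\operatorname{Cov}_\nu(\ell_{ij},\ell_{i'j})=\frac{p^2\theta^2}\nu u_ju_j'+O(pu_j^2|u_j'|).$$

Restoring $j=i,i'$ to the sum of the main terms changes it by $O(|U|)$. With (9), we obtain

$$|J|=O\Big(|U|+t^2p\,|(H^2)_{ii'}|+p\sum_ju_j^2|u_j'|\Big).$$

Fix $i$ and average over $i'\in T$. By (6), the average of $u_j'^2$ is at most $t^2\kappa/(p|T|)=O(L/k)$ for **every** $j$. This is where the leverage cap is needed. Again by (6), the first two terms in the bound on $|J|$ have mean square $O(L/k)$. For the third,

$$\Big(p\sum_ju_j^2|u_j'|\Big)^2\le\Big(p\sum_ju_j^2\Big)\Big(p\sum_ju_j^2u_j'^2\Big),$$

whose average is $O(L^3/k)$ by (11). Therefore

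$$\Delta\,\mathbb E_\nu Z^2=O\left(\Delta+L^3Ke^{-L_k}\right)=o(1).$$

So (14) is $o(1)$, and Markov's inequality over $i$ completes the proof. ∎

By (4) and $\frac23L\le L_k$, Lemma 5 applies to both $Q_{i,-t_0}$ and $R_{i,t_1}$. Let $T'\subseteq T$ be the set of indices for which both conclusions hold. Then $|T'|=\Omega(m)$.

### B.5 The active constraint

Fix $i\in T'$ and put $\lambda_i=(B^\top A)_{ii}$. Under $Q_{i,-t_0}$, coordinate $i$ of $F+f_i$ exceeds $-\varepsilon$ with probability $1-o(1)$. By (10), its mean is $(1-t_0)\lambda_i-1+o(\varepsilon)$. Lemma 3(a), applied with arbitrarily small fixed $\gamma$, gives

$$(1-t_0)\lambda_i\ge1-\varepsilon-o(\varepsilon).$$

By the last identity in (4),

$$t_1\lambda_i\ge(1+\eta-o(1))\,\varepsilon.\tag{15}$$

### B.6 The inactive constraint

Lemma 5 need not apply to $Q_{i,t_1}$, whose cost can exceed $L_k$. We control this law through the cheaper law $R_{i,t_1}$.

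**Lemma 6.** *For $i\in T'$, with $Q_{i,t_1}$-probability $1-o(1)$,*

$$\max_{l\ne i}|F_l|\le(1+o(1))\,\varepsilon .$$

*Proof.* Write $t=t_1$ and draw $(x,g)\sim Q_{i,t}$. For $j\ne i$ and $s=\pm1$, put

$$q_j=1-p\phi(u_j),\qquad r_j(s)=\tfrac p2\big(\beta_R(u_j)-\phi(u_j)-su_j/4\big)\ge0,$$

where $\beta_R$ belongs to profile $R$. Thus $q_j$ is the probability that $x_j=0$, and $r_j(s)$ is the extra probability that $R_{i,t}$ assigns to $x_j=s$.

Given $(x,g)$, draw independent variables $W_j$ as follows. If $j\ne i$ and $x_j=0$, let $W_j=s$ with probability $r_j(s)/q_j$. In all remaining cases let $W_j=0$. Then $(x+W,\ g-\frac t4v_i)$ has law $R_{i,t}$. Since $t/4\le1$, Lemma 5 shows that

$$Y:=F\left(x+W,\ g-\tfrac t4v_i\right)+\tfrac t4f_i$$

satisfies $\|Y\|_\infty<\varepsilon$ with probability $1-o(1)$.

By Markov's inequality, $\mathbb P(\|Y\|_\infty\ge\varepsilon\mid x,g)=o(1)$ outside a set of $(x,g)$ of probability $o(1)$. Given $(x,g)$, each coordinate of $Y$ is a constant plus independent terms bounded by $\varepsilon$. Applying Lemma 3(a) to each coordinate separately gives, outside that set,

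$$\big\|\mathbb E[Y\mid x,g]\big\|_\infty\le(1+o(1))\,\varepsilon.\tag{16}$$

No union bound over coordinates is needed.

Put $\zeta_j=\mathbf 1\{x_j=0\}/q_j-1$. Then $\mathbb E[W_j\mid x,g]=-\frac14pu_j(1+\zeta_j)$, so

$$\mathbb E[Y\mid x,g]=F(x,g)-\tfrac t4(D_i-f_i)-\tfrac14\sum_{j\ne i}pu_j\zeta_jw_jf_j .$$

By (10), $t(D_i-f_i)=te_i+o(\varepsilon)$. By Cauchy–Schwarz and (8), every coordinate of the last sum is bounded in absolute value by $2\varepsilon\big(p\sum_{j\ne i}u_j^2\zeta_j^2\big)^{1/2}$. Since $\mathbb E\zeta_j^2=(1-q_j)/q_j=O(p\kappa)$, the expression under the root has expectation $O(Lp\kappa)=o(1)$.

With probability $1-o(1)$ we therefore have $\mathbb E[Y\mid x,g]=F(x,g)-\frac t4e_i+o(\varepsilon)$ in the maximum norm. The lemma follows from (16). ∎

### B.7 Counting disjoint failures

The events

$$\mathcal E_i=\{F_i\ge\varepsilon\ \text{ and }\ F_i>F_l\text{ for all }l\ne i\}$$

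are disjoint subsets of $\mathcal E$. For $i\in T'$, the following hold under $Q_{i,t_1}$.

- By (10), (15) and Lemma 3(a), $F_i\ge(1+\eta/2)\varepsilon$ with probability $\Omega(1)$.
- By Lemma 6, all other coordinates are below this level with probability $1-o(1)$.
- By Lemma 4 and (4), $\ell_i\le e^{L/(1+\eta/2)}$ with probability $1-o(1)$.

All three hold together with probability $\Omega(1)$. Changing measure, and using $P_p(x_i=0)=1-p$, gives $P_p(\mathcal E_i)=\Omega(e^{-L/(1+\eta/2)})$. Summing over $T'$ and using (7), we obtain

$$6\Delta\ge P_p(\mathcal E)=\Omega\left(m\,e^{-L/(1+\eta/2)}\right).$$

This is impossible, because $m\ge\Delta e^L$ and $L\to\infty$. Lemma 2 is proved. ∎

### B.8 Proof of Corollary 1

Part 1 is Theorem 1 with $\sigma=0$. Throughout (2), Lemmas 1 and 2 give

$$(2-o(1))\,\varepsilon^{-2}kL_k\le d^*\le(2+o(1))\,\varepsilon^{-2}kL_m.\tag{17}$$

In part 2 we have $L_m\le(1+1/c)L_k$, so (17) suffices.

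Part 3 uses the standard packing argument. Some realization of a reliable code decodes at least half of the binary vectors of weight $k$. Their outputs lie in a subspace of dimension at most $d$. In the maximum norm they are bounded by $1+\varepsilon$ and separated by $1-2\varepsilon$. Comparing volumes gives

$$\tfrac12\binom mk\le\Big(\frac3{1-2\varepsilon}\Big)^d.$$

Hence $d^*=\Omega_\varepsilon(k\ln(m/k))$. Combine this with (17) and $L_m=L_k+\ln(m/k)$. ∎

## C Energy-bounded inputs

**Sufficiency.** The tail bound (3) still holds. At most $kL_k^2\le m$ coordinates satisfy $|x_i|>1/L_k$. Repeat Appendix A with these coordinates as the active ones, with $kL_k^2$ replacing $k$ inside the logarithms, and with tolerance $\varepsilon'=\varepsilon/(1+1/L_k)$. Each other coordinate has an additional bias of at most $(1-\lambda)/L_k\le\varepsilon'/L_k$, so all errors are below $\varepsilon$. These changes multiply the admissible value of $V$ by $1+o(1)$.

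They also change $\lambda$ by $o(\varepsilon)$. On the success event the outputs are bounded by $2$, so returning to the value of $\lambda$ in Lemma 1 changes each error by $o(\varepsilon)$. Lowering $\varepsilon'$ by a further $o(\varepsilon)$ absorbs this.

**Necessity.** We add a dense Gaussian background to the input, as Price and Woodruff (2011) do. Take $L=L_m$, suppose that $V\ge(1+\eta)^6\Gamma(L_m)$, and define $p,\kappa,t_0,t_1$ as in Appendix B. Then (4) and $p\kappa=o(1)$ still hold. Since $t_1\le(1+\eta)\varepsilon/(1-\varepsilon)$ and $\varepsilon_0<1/2$, we may decrease $\eta$ so that $t_1$ stays below a constant less than $1$.

Let $(x,g)\sim P_{\eta p}$ and $\xi\sim N(0,I_m)$ be independent. Use the input $\omega x+\sqrt p\,\xi$, where

$$\omega=1-\sqrt{2p\ln(2m/\Delta)}=1-o(\varepsilon).$$

It lies in $[-1,1]^m$ with probability at least $1-\Delta$. Its energy has mean at most $k/(1+\eta)$. Binomial, chi-square and Gaussian tail bounds for the three terms of the squared norm show that the energy exceeds $k$ with probability $e^{-\Omega(k)}$. As before, fix $(A,B)$ and $\sigma>0$ for which the error vector $F$ satisfies $\mathbb P(\|F\|_\infty\ge\varepsilon)\le4\Delta$.

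Define $\Sigma$, $H$ and $v_i$ with all weights equal to $1$, and put $T=\{i:H_{ii}\le\kappa\}$. By (5), $|T|=\Omega(m)$. For $i\in T$, tilt the law by setting $x_i=0$ and shifting $(\xi,g)$ by $t(\sqrt p\,He_i,\ v_i)$. By (9), these shifts have Gram matrix $t^2H$. The log-likelihood ratio $\ln\ell_i$ therefore has tilted mean $t^2H_{ii}/2$ and variance $t^2H_{ii}$. Since $\|pHe_i\|_2^2\le p\kappa$, the shift adds to $F$ the deterministic vector

$$t(B^\top a_i-pHe_i)=tf_i+te_i+o(\varepsilon).$$

For $t\in\{0,-t_0\}$, repeat the proof of Lemma 5 with $\nu=\eta p$, $U=0$ and $J=t^2H_{ii'}$. The average of $J^2$ over $i'$ is at most $t^4\kappa/(p|T|)=O(L_k/k)$. Thus, for all but $o(m)$ indices $i\in T$, both tilted laws give $\|F\pm\omega f_i\|_\infty<\varepsilon$ with probability $1-o(1)$. In particular $\|f_i\|_\infty\le\varepsilon/\omega$.

Given $x_i=0$, the unshifted variable $F_i$ is symmetric. On the event $F_i\le0$, the case $t=-t_0$ yields

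$$\omega(\lambda_i-1)-t_0\lambda_i\ge-\varepsilon-o(\varepsilon),$$

which implies (15).

The case $t=0$, convexity and $t_1\le\omega$ give $\|F+t_1f_i\|_\infty<\varepsilon$ with probability $1-o(1)$. After the shift by $t_1$, every coordinate other than $i$ is therefore at most $(1+o(1))\varepsilon$. By symmetry and (15), coordinate $i$ is at least $(1+\eta/2)\varepsilon$ with probability at least $1/2$.

The change of measure in Section B.7 now gives $4\Delta=\Omega(me^{-L_m/(1+\eta/2)})$, which contradicts $m=\Delta e^{L_m}$. This proves Theorem 2. ∎
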